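# One Step, Intractably: Score Distillation Is NP-Hard Where Learning from the Teacher's Samples Is Easy

Claude

*Autonomous unpublished manuscript*

## Abstract

An accurate score suffices to sample essentially any distribution in polynomial time. Score distillation uses the same score to train a one-step generator, and the generator is known to be accurate once its training objectives are small. We show that making them small is NP-hard. The result covers every algorithm that evaluates the teacher and its Jacobian only at freshly noised points. This includes Score Identity Distillation (SiD), variational score distillation and distribution matching, with any architecture, optimizer or weighting of noise levels. For any constant $c$, we construct polynomial-size teachers on $\mathbb R^d$ that are within $d^{-c}$ of the true score at every point. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm of this kind reaches even total-variation error $1-1/d$ on them. For the same teachers, fitting the outputs of the ordinary sampler gives an accurate generator with two hidden layers in polynomial time. We also show that polynomially many freshly noised calls suffice when computation is free, so the barrier is computational. The proof treats forward noising as a channel that carries a zero-knowledge proof.

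## 1 Introduction

Diffusion models (Ho et al., 2020; Song et al., 2021) have an unusually general guarantee. Given an accurate score, the reverse-time sampler works in polynomial time under little more than a second-moment bound on the data (Chen et al., 2023; Benton et al., 2024). Its drawback is that each sample takes many network evaluations.

Distillation removes this drawback by training a one-step student. One approach runs the teacher's sampler and fits the student to the results (Luhman & Luhman, 2021). *Score distillation* never runs the sampler. It adds noise to the student's own outputs and consults the teacher there (Poole et al., 2023; Wang et al., 2023; Luo et al., 2023; Yin et al., 2024; Zhou et al., 2024). Anonymous (2027) proves that a SiD student is close to the data whenever the teacher is accurate and the training objectives are small, and leaves open how small the objectives can be made. This suggests the following question:

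*Is an accurate score enough for efficient score distillation, as it is for efficient sampling?*

The answer is no, unless $\mathsf{NP}=\mathsf{RP}$ (Theorem 3.2). The teacher in our construction is small and accurate everywhere, and the student may use any representation. A shallow student exists and is easy to learn from the teacher's samples (Proposition 3.3). The calls made by score distillation even contain enough information to identify it (Theorem 3.4). The difficulty comes from where the teacher is evaluated.

A sampler needs a point that looks like noised data. Score distillation needs a *clean* point that will look like noised data after noise outside its control has been added. The second task is a deconvolution, and it can be much harder than the first.

We place in the data many copies of a proof that a Boolean formula is satisfiable. The proof is encoded so that its low-order moments do not depend on the satisfying assignment. At high noise the score depends essentially only on these moments. At moderate noise the score in effect verifies the proof, and it reveals the rest of the data only if it accepts. The sampler acts as a zero-knowledge simulator: it produces an accepting noisy transcript directly. The student acts as the prover, who must fix a message before the noise is drawn.

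The main technical obstacle is that the teacher must be accurate even far from the data, so it cannot simply ignore invalid inputs. Rejection has to follow from Bayes' rule. We therefore mix into the data an exponentially light *decoy* component that explains the student's attempts better than the main component does. Our reduction finds such a decoy by running the distillation algorithm repeatedly.

### 1.1 Related Work

**Theory of score distillation.** Zhou et al. (2024) and Kornilov et al. (2025) identify the objectives behind SiD and related methods. Anonymous (2027) converts small objective values into a total-variation bound. Tyurin (2026) proves convergence of gradient descent on the reverse Fisher divergence for Gaussian and well-separated Gaussian-mixture targets. To our knowledge, no earlier lower bound applies to score distillation as a class of algorithms, or separates it from distillation on teacher samples.

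**Lower bounds for diffusion models.** Known hardness results concern learning the score (Song, 2024; Montanari & Vu, 2025) or sampling a posterior (Gupta et al., 2024). Here the score is given and the target is unconditional. Xun & Price (2026) prove that sampling needs $\widetilde\Omega(\sqrt d)$ calls to an $L^p$-accurate score, and arXiv:2612.27482 and arXiv:2612.31494 continue this line. Such bounds are necessarily polynomial. Like Xun & Price, we mask the score where a likelihood ratio is small and couple the algorithm to a run on an uninformative oracle. Our bound is superpolynomial, and it holds for teachers that are uniformly accurate and efficiently computable.

**Tools.** Zero-knowledge proofs sent over a one-way noisy channel are due to Garg et al. (2015). Lemma A.1 uses standard ideas from zero-knowledge PCPs and private circuits (Kilian et al., 1997; Ishai et al., 2003). Hiding periodic structure under Gaussian noise follows Diakonikolas et al. (2017) and Bruna et al. (2021). The decoy iteration is a variant of the algorithm of Gilbert (1966), and Theorem 3.4 uses version-space elimination in the style of Littlestone (1988).

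## 2 Background

### 2.1 Notation

Norms are Euclidean. We write TV, KL and $W_p$ for total variation, Kullback–Leibler divergence and Wasserstein distance. For $z\in\mathbb R^n$ and $S\subseteq[n]$, put $z_S=\prod_{i\in S}z_i$ and $\chi(z)=(z_iz_j)_{i<j}$. The density of $\mathcal N(0,v)$ is $q_v$.

The randomized exponential time hypothesis (ETH) is used in the following form, equivalent to the usual one by Impagliazzo et al. (2001): 3-SAT has no randomized algorithm that is subexponential in the number of clauses.

### 2.2 Diffusion Models

We use the Brownian schedule $X_t=X_0+\sqrt t\,\xi$ on $[t_0,T]$, with $\xi\sim\mathcal N(0,I_d)$. Other Gaussian schedules differ from it by rescaling and a change of time. For a law $P$, let $P_t$ be its noised law. The data score is $s_t^\star=\nabla\log p_t^{\rm data}$, and $m_2=\mathbb E_{P^{\rm data}}\|X\|^2$.

An *instance* is a data law together with a teacher $s^\phi$. Its teacher error is
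$$\mathcal E_1=\int_{t_0}^T\mathbb E_{P_t^{\rm data}}\|s_t^\phi-s_t^\star\|^2\,dt .$$

Let $\widehat P$ be the time-$t_0$ law of the reverse SDE started from $\mathcal N(0,TI_d)$ and driven by a field $s$. If $s-s^\star$ is bounded, Girsanov's theorem gives
$$\mathrm{KL}(P^{\rm data}_{t_0}\|\widehat P)\le\frac{m_2}{2T}+\frac12\int_{t_0}^T\mathbb E\|s_t^\star(X_t)-s_t(X_t)\|^2\,dt, \tag{2.1}$$
where $X$ is the forward process (Anonymous, 2027, Lemmas A.3 and A.4). The same bound holds for the Euler scheme, with $s_t(X_t)$ replaced by its value at the next larger grid time (Chen et al., 2023; Benton et al., 2024).

### 2.3 Score Distillation

The student is a generator $g_\theta$ with Gaussian input $Z$ and output law $P^\theta$. A surrogate $s^\psi$ is fitted to the student's score by denoising. At $y=g_\theta(Z)+\sqrt t\,\xi$, the SiD loss is
$$(1-\lambda)\|s_t^\phi(y)-s_t^\psi(y)\|^2+\lambda\,\big(s_t^\phi(y)-s_t^\psi(y)\big)^{\!\top}\big(s_t^\phi(y)+\xi/\sqrt t\big).$$
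Its gradient uses the teacher's value and Jacobian at $y$. Score distillation sampling, variational score distillation, Diff-Instruct and the distribution-matching loss use only the value.

Let $\epsilon_2$ bound the integrated SiD loss, let $\epsilon_3$ bound the integrated surrogate error, and put $\kappa_T^\theta=\mathrm{KL}(P^\theta_T\|\mathcal N(0,TI_d))$. Under a change-of-measure condition, Anonymous (2027, Theorem 3.6) proves that
$$\mathrm{TV}(P^\theta_{t_0},P^{\rm data}_{t_0})^2\le C_\lambda\big(\mathcal E_1+m_2/T+\epsilon_2+\epsilon_3+\kappa_T^\theta\big), \tag{2.2}$$
where $C_\lambda$ depends only on $\lambda$.

## 3 Main Results

Section 3.1 defines the class of algorithms, and Section 3.2 states the lower bound. Section 3.3 shows that the hard instances are easy to distill from teacher samples. Section 3.4 shows that the lower bound must rest on a complexity assumption.

### 3.1 Assumptions

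We restrict only the way in which the teacher is accessed.

**Definition 3.1 (Score distillation algorithm).** In a *re-noising call*, an algorithm chooses $(x,t)\in\mathbb R^d\times[t_0,T]$. A fresh $\xi\sim\mathcal N(0,I_d)$ is then drawn, and the algorithm receives
$$\xi,\qquad s^\phi_t(x+\sqrt t\,\xi),\qquad \nabla s^\phi_t(x+\sqrt t\,\xi).$$
A *score distillation algorithm* is any randomized algorithm that is given $d$, accesses the teacher only through such calls, and outputs a generator.

When measuring running time, we take $x$ and $t$ to be rational, and the answers to be randomly rounded to as many bits as the algorithm requests.

The algorithm sees every individual answer and may choose its calls adaptively. The definition therefore includes minibatch training with any loss, optimizer and noise weighting. It also includes few-step students and any efficiently computable surrogate.

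### 3.2 Main Theoretical Framework: Forward Noising as a Zero-Knowledge Channel

Our data have the form $P^{\rm data}\propto P^1+\eta P^0$, with $\eta$ exponentially small. The main component $P^1$ contains encoded proofs and a *payload* that depends on hidden phases. The decoy $P^0$ involves no secret. If $\Lambda_t$ is the likelihood ratio of the two noised components and $s^0$ is the decoy's score, then
$$s_t^\star=s_t^0+\frac{\Lambda_t}{\eta+\Lambda_t}\nabla\log\Lambda_t. \tag{3.1}$$
Thus the score is essentially the decoy's wherever $\Lambda_t\ll\eta$. There are three regimes.

- At high noise, $\Lambda_t$ is determined up to a small error by moments that anyone can compute from the formula.
- At moderate noise, $\Lambda_t\ll\eta$ unless the point $x$ encodes a bit string that brings the decoy closer to a valid proof.
- At low noise, $\Lambda_t\ll\eta$ unless $x$ already depends on the hidden phases.

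To learn anything about the payload, an algorithm must therefore improve the decoy. Polynomially many improvements yield a satisfying assignment.

**Theorem 3.2 (Hardness of score distillation).** For every integer $c\ge3$ there are a constant $C$ and a family $\mathcal I_c$ of instances in unbounded dimensions $d$, with $t_0=d^{-c}$ and $T=d^c$, such that the following hold.

(a) Every instance has $m_2\le2d$ and
$$\sup_{y\in\mathbb R^d,\ t\in[t_0,T]}\|s^\phi_t(y)-s_t^\star(y)\|\le d^{-c}.$$
The teacher is smooth in $y$ and can be evaluated in polynomial time from a description of polynomial length.

(b) Suppose that a score distillation algorithm, on every instance in $\mathcal I_c$ of sufficiently large dimension, returns with probability at least $1/d$ a student satisfying
$$\mathrm{TV}(P^\theta_{t_0},P^{\rm data}_{t_0})\le1-\frac1d\qquad\text{or}\qquad W_2^2(P^\theta,P^{\rm data})\le\frac{d}{C\log d}. \tag{3.2}$$
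If it runs in polynomial time, then $\mathsf{NP}=\mathsf{RP}$. If it runs in time $\exp(d^{1/C})$, then randomized ETH is false.

The proof is in Appendices A and B.

**Explanation of Theorem 3.2.** Both goals in (3.2) are weak. In particular, the constant generator $g\equiv0$ has $W_2^2\le2d$, so the second goal asks only for a logarithmic improvement over a blank output.

The theorem also settles, in the worst case, how small the terms of (2.2) can be made efficiently. On $\mathcal I_c$ we have $\mathcal E_1+m_2/T=O(d^{1-c})$. The data law, paired with its exact score, attains $\epsilon_2+\epsilon_3+\kappa_T^\theta=O(d^{1-c})$. Yet if $\mathsf{NP}\ne\mathsf{RP}$, no polynomial-time score distillation algorithm can always find a student to which (2.2) applies and for which this sum is below $1/(2C_\lambda)$.

**Initialization from the teacher.** In practice the student and the surrogate often start as copies of the teacher. Gradient fine-tuning of such copies does not expose the secret in our construction. The teacher (B.4) is a public term plus a masked term. Give the two terms separate parameters. Wherever $\Lambda_t<\eta^2$, the masked term vanishes in a neighborhood of both the input and its parameters, so those parameters receive zero gradient. The copies are evaluated only at re-noised points, a Gaussian generator input being the case $x=0$. Until some input lifts the mask, they therefore evolve exactly like copies of the public term. Appendix B shows that lifting the mask is the hard step.

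### 3.3 Distillation from the Teacher's Samples

The same instances become easy if the teacher may be evaluated along its own sampling path.

**Proposition 3.3 (Efficient distillation from samples).** There is a polynomial-time algorithm with the following property on $\mathcal I_c$. It draws $d$ samples from the teacher's Euler sampler and outputs a ReLU generator with two hidden layers and latent dimension at most $2d$. With probability $1-o(1)$,
$$\mathrm{TV}(P^\theta_{t_0},P^{\rm data}_{t_0})\le d^{-1/8}\qquad\text{and}\qquad W_2^2(P^\theta,P^{\rm data})\le d^{2/3}.$$

The proof is in Appendix C.1. Together with Theorem 3.2, this gives a superpolynomial separation between the two approaches to distillation, assuming $\mathsf{NP}\ne\mathsf{RP}$.

### 3.4 Polynomially Many Calls Contain Enough Information

The next result holds for general classes of instances.

**Theorem 3.4 (Query upper bound).** Let $\mathcal C$ be a finite set of instances on $\mathbb R^d$, each with second moment at most $m_2$ and with $\mathcal E_1\le\epsilon_1$. Suppose that all teachers and data scores in $\mathcal C$ are within distance $B$ of one another on $\mathbb R^d\times[t_0,T]$. Then there is an algorithm with unlimited computation that makes $N$ re-noising calls and, on every instance in $\mathcal C$, outputs a law $P$ with
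$$\mathbb E\,\mathrm{TV}(P_{t_0},P^{\rm data}_{t_0})^2\le\frac{m_2}{T}+4\epsilon_1+2B^2T\sqrt{\frac{\log|\mathcal C|}{N}}.$$

The proof is in Appendix C.2. For the instances of $\mathcal I_c$ in dimension $d$, both $\log|\mathcal C|$ and $B$ are polynomial in $d$ (see the proof of Lemma B.1). Hence polynomially many calls give vanishing error.

## 4 Conclusions and Discussions

An accurate score makes sampling easy. Unless $\mathsf{NP}=\mathsf{RP}$, it does not make score distillation easy, even when the data have a shallow generator that is easy to learn from samples. A general efficiency guarantee must therefore restrict the data or use more than re-noising calls. The regression on teacher samples used by Yin et al. (2024) is one such additional ingredient.

The result has three limitations. It is a worst-case statement, with artificial instances and large exponents. The teacher's error can be any inverse polynomial, but it is not zero. Finally, the proof needs the fresh noise to have the full variance $t$. Whether hardness persists when only a constant fraction of the noise is fresh remains open.

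## A Proofs with Public Moments

Throughout the appendices, $k=15(c+2)$. Implicit constants depend only on $c$, and $n$ is larger than a constant depending on $c$.

### A.1 Encoding a Formula

**Lemma A.1 (Locally simulatable proofs).** From a 3-CNF formula $\Gamma$ one can compute in polynomial time:

- an integer $n$ within a constant factor of the number of clauses;
- a function $\Phi(z)=h_0+\langle h,\chi(z)\rangle$ on $\{\pm1\}^n$ with $\|h\|=O(n)$;
- rational numbers $\mu_S\in[-1,1]$ for $|S|\le k$, with $\mu_\emptyset=1$ and $\mu_{\{i\}}=0$.

They have the following properties.

(a) $\Phi$ takes nonnegative integer values and has mean at least $1/2$ under the uniform law. Any zero of $\Phi$ yields a satisfying assignment in polynomial time.

(b) If $\Gamma$ is satisfiable, some law $\nu$ on at most $(n+1)^k$ zeros of $\Phi$ has $\mathbb E_\nu z_S=\mu_S$ for all $|S|\le k$. Its weights are rationals of polynomial bit length.

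*Proof.* We may assume that every clause has three distinct variables and that every variable occurs.

**Step 1: the checks.** Work over $\mathbb F_2$ and put $p=k+1$. A proof contains $p$ *shares* for each variable, whose sum is the value of that variable. It also contains a $p^3\times p$ matrix for each clause.

For a given clause, let $u_{r,1},\dots,u_{r,p}$ be the shares of the variable in its $r$-th literal, with the first share flipped if the literal is positive. They sum to $1$ exactly when the literal is false. We check that row $(i,j,l)$ of the matrix sums to $u_{1,i}u_{2,j}u_{3,l}$, and that every column sums to $0$. If all checks pass, summing the matrix in two ways gives $\prod_{r=1}^3\sum_iu_{r,i}=0$, so the clause is satisfied. We call the bits read by one check a *view*.

**Step 2: the penalty.** Compute each check by its own constant-size NAND circuit. Let $n-1$ be the total number of wires, including the proof bits. Every wire is a function of a single view.

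For a gate with inputs $a,b$ and output $1-e$, the integer $ab-2ae-2be+3e$ is nonnegative on $\{0,1\}^3$ and vanishes exactly when $e=ab$. Let $\Phi$ be the sum of these penalties over all gates, plus one minus the output of each check.

Represent wire $i$ as $(1-z_iz_n)/2$. Then every wire, and every product of two wires, is affine in $\chi(z)$. There are $O(n)$ terms with bounded coefficients, so $\|h\|=O(n)$. Under the uniform law a given output wire is $0$ with probability $1/2$. Together with Step 1, this proves (a).

**Step 3: the moments.** Fix a satisfying assignment. Draw the shares uniformly subject to their sums. Then draw the matrices independently and uniformly subject to the checks, which are consistent because each clause is satisfied. Compute the wires and draw $z_n$ uniformly. This gives a law on the zeros of $\Phi$ that is invariant under $z\mapsto-z$.

Consider any $k$ views. They contain at most $k<p$ shares of each variable, and these shares are independent and uniform. In each matrix, choose a row and a column that are not among the views. Given all the shares, the entries outside this row and column are independent and uniform, because they parametrize the solutions of the checks. Each viewed row or column has one further entry, and that entry is determined by its own check.

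The joint law of the $k$ views therefore does not depend on the assignment, and it is generated by a constant number of uniform bits. Enumerating those bits and $z_n$ computes $\mu_S=\mathbb E z_S$. The same computation defines $\mu_S$ when $\Gamma$ is unsatisfiable.

**Step 4: small support.** The conditions $\mathbb E_\nu z_S=\mu_S$ are at most $(n+1)^k$ linear equations in nonnegative weights on the zeros of $\Phi$. They are feasible by Step 3. A basic feasible solution proves (b). □

### A.2 Improving a Decoy

A *list* is a sequence $z^1,\dots,z^{J-1}\in\{\pm1\}^n$, with $J\ge1$, that contains no zero of $\Phi$. Its *decoy law* is
$$\beta=\frac1J\Big(\mathrm{Unif}\{\pm1\}^n+\sum_{j<J}\mathrm{Unif}\{z^j,-z^j\}\Big).$$
This law has mean zero. Put $\mu=(\mu_{\{i,j\}})_{i<j}$, $b=\mathbb E_\beta\chi$ and $\Delta=\mu-b$. The *gain* of $z\in[-1,1]^n$ is
$$G(z)=\frac{\langle\Delta,\chi(z)-b\rangle}{\|\Delta\|^2}.$$

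**Lemma A.2 (Few improvements are possible).** Let $\Gamma$ be satisfiable. Every list has $\|\Delta\|=\Omega(1/n)$. If each $z^j$ has gain at least $1/4$ relative to the list that precedes it, then $J=O(n^8)$.

*Proof.* We have $\mathbb E_\beta\Phi\ge1/2$ and $\mathbb E_\nu\Phi=0$. Hence $\|h\|\,\|\Delta\|\ge1/2$, which is the first claim.

Let $\Delta_j$ correspond to the first $j-1$ entries, and put $v_j=j\Delta_j=j\mu-\sum_{i<j}\chi(z^i)$. The gain condition says that $\langle\Delta_j,\mu-\chi(z^j)\rangle\le\frac34\|\Delta_j\|^2$. Since $\|\mu-\chi(z^j)\|^2\le2n^2$,
$$\|v_{j+1}\|^2\le\Big(1+\frac3{2j}\Big)\|v_j\|^2+2n^2\le\Big(\frac{j+1}{j}\Big)^{3/2}\|v_j\|^2+2n^2 .$$
It follows that $J^{-3/2}\|v_J\|^2\le2n^2\sum_{j\ge1}j^{-3/2}\le6n^2$. Thus $\|\Delta_J\|^2\le6n^2/\sqrt J$, and the first claim gives $J=O(n^8)$. □

## B The Hard Instances

### B.1 Construction

Set
$$R=n^{10},\quad M=R^{4k+2},\quad L=R^{7k},\quad d=Mn+L,\quad\eta=e^{-R},\quad\omega=\sqrt{2k\log R},\quad\bar\omega=\sqrt k\,\omega .$$
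An instance of $\mathcal I_c$ is specified by a satisfiable formula, a law $\nu$ from Lemma A.1(b), a list with $J\le R$, and phases $\gamma\in\{0,\frac\pi2,\pi,\frac{3\pi}2\}^L$. A point $x\in\mathbb R^d$ consists of $M$ *proof blocks* $x^{(j)}\in\mathbb R^n$ and $L$ *payload coordinates* $x_i'$.

**The data.** For $\sigma=\pm1$, let $D_\sigma$ be the law on $\{x\in\mathbb R:\sin\omega x=\sigma\}$ with weights proportional to $q_{R^2}(x)$. The two laws are reflections of each other, so they have the same normalizing constant. For a law $Q$ on $\{\pm1\}^n$, put $D_Q=\mathbb E_{z\sim Q}\bigotimes_iD_{z_i}$. Define
$$P^0=D_\beta^{\otimes M}\otimes\mathcal N(0,I_L),\qquad P^1=D_\nu^{\otimes M}\otimes\bigotimes_{i=1}^L\big(1+\cos(\bar\omega x_i'-\gamma_i)\big)q_1(x_i')\,dx_i'.$$
The measure $P^1$ has mass $Z_1=\prod_i(1+R^{-k^2}\cos\gamma_i)=1+o(1)$. Let
$$P^{\rm data}=\frac{P^1+\eta P^0}{Z_1+\eta}.$$
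Its second moment is $(1+o(1))L+O(MnR^2)\le2d$.

**The noised densities.** For a given $t$, put
$$\rho=\frac{R^2}{R^2+t},\qquad\delta=e^{-\omega^2\rho t/2}=R^{-k\rho t},\qquad a=R^{-k^2t/(1+t)} .$$
We have $q_{R^2}(x)q_t(y-x)=q_{R^2+t}(y)\,q_{\rho t}(\rho y-x)$. So the density of $D_\sigma*\mathcal N(0,t)$ is $q_{R^2+t}(y)\Theta_\sigma(\rho y)$ times a constant that does not depend on $\sigma$. Here, by Poisson summation,
$$\Theta_\sigma(u)=\frac{2\pi}\omega\sum_{x:\,\sin\omega x=\sigma}q_{\rho t}(u-x)=1+2\sum_{\ell\ge1}\delta^{\ell^2}\cos\big(\ell(\omega u-\sigma\pi/2)\big).$$
Let $m(y)=\frac{\Theta_+-\Theta_-}{\Theta_++\Theta_-}(\rho y)\in(-1,1)$. For $y\in\mathbb R^n$, put
$$F_Q(y)=\mathbb E_{z\sim Q}\prod_i\big(1+z_im(y_i)\big)=\sum_{S\subseteq[n]}\mathbb E_Q[z_S]\prod_{i\in S}m(y_i). \tag{B.1}$$
The ratio of the noised densities of $P^1$ and $P^0$ is then
$$\Lambda_t(y)=\prod_{j=1}^M\frac{F_\nu(y^{(j)})}{F_\beta(y^{(j)})}\ \prod_{i=1}^L\Big(1+a\cos\Big(\frac{\bar\omega y_i'}{1+t}-\gamma_i\Big)\Big), \tag{B.2}$$
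and (3.1) holds.

For $t\ge1/k$ we have $\delta\le2/R$. The series for $\Theta_\sigma$ then gives, uniformly in $y$,
$$m(y)=2\delta\sin(\omega\rho y)+O(\delta^4),\qquad|m|\le3\delta,\qquad|m'|\le3\omega\delta. \tag{B.3}$$

**The teacher.** For $t>1$, let $\widetilde F(y)=\sum_{|S|\le k}\mu_S\prod_{i\in S}m(y_i)$ and $\widetilde\Lambda_t(y)=\prod_j\widetilde F(y^{(j)})/F_\beta(y^{(j)})$. Fix a standard smooth cutoff $\zeta$ with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Define
$$s_t^{\rm pub}=s_t^0+\mathbb 1\{t>1\}\,\frac{\nabla\widetilde\Lambda_t}{\eta+\widetilde\Lambda_t},\qquad s_t^\phi=s_t^{\rm pub}+\mathbb 1\{t\le1\}\,\zeta\Big(\frac{\Lambda_t}{\eta^2}\Big)\frac{\nabla\Lambda_t}{\eta+\Lambda_t}. \tag{B.4}$$
The *public field* $s^{\rm pub}$ depends only on the formula and the list. It involves neither $\nu$ nor $\gamma$.

Each of $F_\nu$, $F_\beta$ and $\widetilde F$ is a sum of polynomially many products, the uniform part of $\beta$ contributing the constant $1/J$. Polynomially many terms of the series for $\Theta_\sigma$ give any polynomial number of bits. All denominators are at least $\exp(-\mathrm{poly}(d))$. Hence both fields and their Jacobians can be evaluated in time polynomial in $d$, the input length and the precision.

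### B.2 Accuracy of the Teacher

**Lemma B.1 (Uniform accuracy).** For all $y$ and all $t\in[t_0,T]$, we have $\|s_t^\phi(y)-s_t^\star(y)\|\le d^{-c}$.

*Proof.* **Case $t>1$.** Put $\varepsilon=R^{-k^2/2}$. Since $d\le R^{7.5k}$, the choice of $k$ gives $\varepsilon\le d^{-c-2}$. Here $a\le\varepsilon$. Also $\rho t\ge0.9$, so $3n\omega\delta\le R^{-k/2}$.

By (B.1) and (B.3), the functions $F_\nu$, $F_\beta$ and $\widetilde F$ lie in $[1/2,2]$ and have partial derivatives $O(1)$. The difference $F_\nu-\widetilde F$ contains only terms with $|S|>k$. So this difference and each of its partial derivatives are bounded by $\sum_{j>k}(3n\omega\delta)^j\le\varepsilon$. Therefore
$$|\log\Lambda_t-\log\widetilde\Lambda_t|=O(d\varepsilon),\quad\|\nabla\log\Lambda_t-\nabla\log\widetilde\Lambda_t\|=O(\bar\omega\sqrt d\,\varepsilon),\quad\|\nabla\log\widetilde\Lambda_t\|=O(\sqrt d).$$
The map $u\mapsto e^u/(\eta+e^u)$ is bounded by $1$ and is $1$-Lipschitz. Comparing (3.1) with (B.4) gives an error of $O(d^{3/2}\varepsilon)\le d^{-c}$.

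**Case $t\le1$.** The error vanishes unless $\Lambda_t\le2\eta^2$. It is therefore at most $2\eta\|\nabla\log\Lambda_t\|$.

The function $\Theta_\sigma(u)e^{u^2/(2\rho t)}$ is a positive combination of exponentials, so $(\log\Theta_\sigma)''\ge-1/(\rho t)$. The derivative $(\log\Theta_\sigma)'$ has a zero in every period, and the period is $2\pi/\omega\le1$. Integrating from the nearest zero on each side gives $|(\log\Theta_\sigma)'|\le1/(\rho t)$. This holds for every $t$.

In a proof coordinate, $\partial_i\log\Lambda_t$ is a difference of two convex combinations of the numbers $\rho\,(\log\Theta_\pm)'(\rho y_i)$. Its absolute value is thus at most $2/t$. In a payload coordinate the bound is $\bar\omega/(1-a)\le2\bar\omega/t$, because $a\le e^{-t}$. The error is at most $4\eta\bar\omega\sqrt d/t_0\le d^{-c}$. □

### B.3 Lifting the Mask Requires an Improvement

Say that a call $(x,t)$ is *productive* if $1/k\le t\le1$ and some block satisfies $G(\sin(\omega\rho x^{(j)}))\ge1/3$, where the sine acts coordinatewise.

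**Lemma B.2 (Soundness).** Fix a call $(x,t)$ with $t\le1$ that is not productive. Let $\gamma$ be uniform and let $\xi$ be an independent standard Gaussian vector. Then
$$\mathbb P\big(\Lambda_t(x+\sqrt t\,\xi)\ge\eta^2\big)\le2\eta.$$

*Proof.* Write $y=x+\sqrt t\,\xi$. For any fixed $u$, the variable $\cos(u-\gamma_i)$ has mean $0$ and second moment $1/2$.

**Step 1: low noise.** Let $t<1/k$, so that $a\ge R^{-k}$. The law $\beta$ gives every point mass at least $2^{-n}/J\ge e^{-n}$, and hence $F_\nu\le e^nF_\beta$. Using $\sqrt{1+v}\le1+v/2-v^2/12$ for $|v|\le1$, we obtain
$$\mathbb E_\gamma\sqrt{\Lambda_t(y)}\le\exp\Big(\frac{Mn}2-\frac{La^2}{24}\Big)\le\exp\Big(R^{4k+3}-\frac{R^{5k}}{24}\Big)\le\eta^2 .$$
Markov's inequality proves the claim in this case.

**Step 2: one coordinate at moderate noise.** Now let $1/k\le t\le1$. Then $R^{-k}\le\delta\le2/R$ and $1-\rho\le R^{-2}$, so $\delta^\rho=\delta(1+O(1/R))$.

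Fix a block, and put $z_i=\sin(\omega\rho x_i)$ and $m_i=m(y_i)$. Because the noise is fresh, the $m_i$ are independent, and
$$\mathbb E\sin(\omega\rho y_i)=\delta^\rho z_i,\qquad\mathbb E\sin^2(\omega\rho y_i)=\tfrac12+O(\delta^{4\rho}).$$
By (B.3), uniformly in $x$,
$$\mathbb Em_i=2\delta^2\big(z_i+O(1/R)\big),\qquad\mathbb Em_i^2=2\delta^2\big(1+O(1/R)\big). \tag{B.5}$$

**Step 3: one block.** The law $\nu$ has mean zero. So $F_\nu=1+A+A'$, where $A=\sum_{i<j}\mu_{\{i,j\}}m_im_j$ and $A'$ collects the terms of degree at least three. Pointwise, $A=O((n\delta)^2)$ and $A'=O((n\delta)^3)$. Hence
$$\log F_\nu=A+A'-\tfrac12A^2+O((n\delta)^5).$$
Independence and (B.5) give
$$\mathbb EA=4\delta^4\big(\langle\mu,\chi(z)\rangle+O(n^2/R)\big),\qquad\mathbb EA'=O(n^3\delta^6).$$
In $\mathbb EA^2$, the diagonal terms contribute $4\delta^4(\|\mu\|^2+O(n^2/R))$. Every other term involves at least three coordinates and is $O(\delta^6)$. Therefore
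$$\mathbb E\log F_\nu=4\delta^4\Big(\langle\mu,\chi(z)\rangle-\tfrac12\|\mu\|^2+O(n^5/R)\Big).$$
The same formula holds for $\beta$, with $b$ in place of $\mu$. Subtract the two, using $\frac12\|\mu\|^2-\frac12\|b\|^2=\langle\Delta,b\rangle+\frac12\|\Delta\|^2$:
$$\mathbb E\log\frac{F_\nu}{F_\beta}=4\delta^4\Big(\big(G(z)-\tfrac12\big)\|\Delta\|^2+O(n^{-5})\Big)\le-\tfrac12\delta^4\|\Delta\|^2 .$$
The inequality uses $G(z)<1/3$ and the bound $\|\Delta\|^2=\Omega(n^{-2})$ from Lemma A.2.

**Step 4: all blocks.** The $M$ log-ratios are independent, and each is bounded by $O(n^2\delta^2)$. Also $M\delta^4\ge R^2$. By Hoeffding's inequality, their sum is at most $-\frac14M\delta^4\|\Delta\|^2\le-4R$, except with probability
$$\exp\big(-\Omega(M\delta^4\|\Delta\|^4/n^4)\big)\le\exp\big(-\Omega(R^2/n^8)\big)\le\eta .$$
The payload product in (B.2) has mean $1$ over $\gamma$, so it is below $e^R$ except with probability $\eta$. Outside these two events, $\Lambda_t\le e^{-3R}<\eta^2$. □

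### B.4 A Student That Ignores the Phases Fails

**Lemma B.3 (Distance from the data).** Fix any law $P^\theta$. With probability at least $1-\eta$ over uniform $\gamma$,
$$\mathrm{TV}(P_{t_0}^\theta,P_{t_0}^{\rm data})\ge1-3\eta\qquad\text{and}\qquad W_2^2(P^\theta,P^{\rm data})>\frac d{3k\log d}.$$

*Proof.* Let $\Psi(y)=\frac1L\sum_i\cos(\bar\omega y_i'-\gamma_i)$. For fixed $y$, Hoeffding's inequality gives $\mathbb P_\gamma(\Psi(y)>1/8)\le e^{-L/128}$. By Markov's inequality, with probability at least $1-2e^{-L/256}\ge1-\eta$, both $P^\theta$ and $P_{t_0}^\theta$ give the set $\{\Psi>1/8\}$ mass at most $e^{-L/256}$.

Under $P^1/Z_1$, the summands of $\Psi$ are independent and have mean $1/2+o(1)$. Noising to time $t_0$ multiplies these means by $e^{-\bar\omega^2t_0/2}=1-o(1)$. So $\Psi>1/8$ except with probability $e^{-\Omega(L)}$. The decoy has weight at most $2\eta$, and the total-variation bound follows.

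The means of $\Psi$ under $P^{\rm data}$ and $P^\theta$ differ by at least $3/8-o(1)\ge1/3$. Since $\Psi$ is $(\bar\omega/\sqrt L)$-Lipschitz, $W_2^2\ge W_1^2\ge L/(9\bar\omega^2)$. Finally, $\bar\omega^2\le\frac{2k}7\log d$ and $L=(1-o(1))d$. □

### B.5 Proof of Theorem 3.2

Part (a) follows from Section B.1 and Lemma B.1. For part (b), take $C=140k$, and let $\mathcal A$ be the assumed algorithm, with running time $N=N(d)$. Since $d\le2n^{70k}$, either time bound in the theorem gives $N\le e^{2\sqrt n}$ for large $n$.

**Step 1: the public run.** Given a formula and a list, run $\mathcal A$ for $N$ steps, answering its calls with $s^{\rm pub}$. If it has not halted, take its output to be $g\equiv0$. This run needs no satisfying assignment. Working with polynomially many extra bits, we can simulate it, including the random rounding, to total-variation error $\eta$ in time $\mathrm{poly}(d,N)$.

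**Step 2: the public run contains a productive call.** Suppose that the formula is satisfiable and $J\le R$. Draw $\gamma$ uniformly. Couple the public run with a run on the resulting instance, using the same coins and the same noise.

The fields $s^\phi$ and $s^{\rm pub}$ agree for $t>1$. For $t\le1$ they agree on the open set $\{\Lambda_t<\eta^2\}$, so their Jacobians agree there too. The two runs therefore coincide unless some call of the public run has $t\le1$ and $\Lambda_t\ge\eta^2$ at its noised point.

The public run is independent of $\gamma$, and each of its calls is chosen before its noise is drawn. So Lemma B.2 applies to each unproductive call with $t\le1$, and Lemma B.3 applies to the output. Hence
$$\frac1d\le\mathbb P\big(\mathcal A\text{ achieves (3.2)}\big)\le\mathbb P(\text{the public run has a productive call})+2N\eta+\eta .$$
The simulated run thus contains a productive call with probability at least $1/(2d)$.

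**Step 3: extracting an improvement.** For each call and each block, compute a rational point of $[-1,1]^n$ that approximates $\sin(\omega\rho x^{(j)})$ well enough to change $G$ by at most $1/12$. The function $G$ is affine in each coordinate. We can therefore move the coordinates to $\pm1$ one at a time without decreasing it. A productive call gives in this way a point $z\in\{\pm1\}^n$ with $G(z)\ge1/4$, and this inequality can be checked exactly. After $2dn$ independent runs we have such a point, except with probability $e^{-n}$.

**Step 4: solving 3-SAT.** Start with the empty list and apply Step 3. If $\Phi(z)=0$, return the assignment given by Lemma A.1(a). Otherwise append $z$ to the list and repeat. Answer "unsatisfiable" if $\Delta=0$, if Step 3 fails, or if $J$ would exceed $R$.

This procedure never accepts an unsatisfiable formula. For a satisfiable formula, Lemma A.2 shows that only $O(n^8)<R$ points can be appended. So a zero of $\Phi$ is found with probability at least $1-Re^{-n}$.

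The total time is $\mathrm{poly}(d,N)$. If $N$ is polynomial, then 3-SAT is in $\mathsf{RP}$. If $N\le\exp(d^{1/C})$, the total time is $e^{O(\sqrt n)}$, which is subexponential in the number of clauses. □

## C Proofs of the Upper Bounds

### C.1 Proof of Proposition 3.3

**Step 1: sampling.** Use the Euler scheme with step size $\tau=d^{-2c-1}$. Let $I(t)=\mathbb E\|s_t^\star(X_t)\|^2\le d/t$. For $t<t'$ we have $s_{t'}^\star(X_{t'})=\mathbb E[s_t^\star(X_t)\mid X_{t'}]$, and so
$$\mathbb E\|s_t^\star(X_t)-s_{t'}^\star(X_{t'})\|^2=I(t)-I(t').$$
These differences telescope over the grid. By (2.1) and Lemma B.1, the KL error of one sample is at most
$$\frac{m_2}{2T}+Td^{-2c}+\tau I(t_0)\le3d^{1-c}.$$
By Pinsker's inequality, $d$ samples are jointly within $o(1)$ in total variation of $d$ draws from $P_{t_0}^{\rm data}$. The decoy has weight at most $2\eta$. We may therefore assume that the samples are independent noised draws from $P^1/Z_1$.

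**Step 2: estimation.** With probability $1-o(1)$, the noise in every coordinate is smaller than $\pi/(2\omega)$. The signs of $\sin\omega y$ in the proof blocks then recover $dM$ independent draws from $\nu$. The empirical law $\hat\nu$ of these draws satisfies
$$\mathbb E\,\mathrm{KL}(\hat\nu\|\nu)\le\mathbb E\sum_{z:\,\nu(z)>0}\frac{(\hat\nu(z)-\nu(z))^2}{\nu(z)}\le\frac{(n+1)^k}{dM}\le\frac1{M\sqrt d}.$$
So $M\cdot\mathrm{KL}(\hat\nu\|\nu)\le d^{-1/4}$ with probability $1-o(1)$.

For a candidate phase $\gamma'$, the mean of $\cos(\bar\omega y_i'-\gamma')$ is $\frac12\cos(\gamma_i-\gamma')+o(1)$. By Hoeffding's inequality and a union bound, maximizing the empirical mean over the four candidates recovers every $\gamma_i$ with probability $1-o(1)$.

Let $P'$ be $P^1/Z_1$ with $\hat\nu$ in place of $\nu$. Then $\mathrm{TV}(P',P^{\rm data})\le d^{-1/8}/\sqrt2+2\eta$. Coupling the payloads identically outside the decoy component gives $W_2^2(P',P^{\rm data})=O(MnR^2+\eta d)=o(d^{2/3})$.

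**Step 3: the generator.** A sample from $P'$ is built from independent pieces: a pattern $z\sim\hat\nu$ for each block, a number $u_i\sim D_+$ for each proof coordinate, and the payload coordinates. The proof coordinates are the products $z_iu_i$.

Each piece is a function of one Gaussian variable. For a pattern it is a step function with polynomially many steps. For the other pieces it is the monotone quantile map of a law with Gaussian tails. Piecewise-linear interpolation at polynomially many knots approximates each of these in $L^2$ to any inverse-polynomial accuracy. This takes one hidden layer and keeps $|u_i|\le U$ for a polynomial $U$. A second hidden layer forms the products, since for $z_i=\pm1$,
$$z_iu_i=\mathrm{ReLU}(u_i+Uz_i)-\mathrm{ReLU}(u_i-Uz_i)-Uz_i .$$
We can thus construct in polynomial time a generator with latent dimension $d+M$ and $W_2(P^\theta,P')\le t_0$. Then $\mathrm{TV}(P_{t_0}^\theta,P'_{t_0})\le W_2(P^\theta,P')/\sqrt{t_0}\le\sqrt{t_0}$. The triangle inequality gives both claims. □

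### C.2 Proof of Theorem 3.4

Write $p_t^i$ and $s^i$ for the noised density and the teacher of instance $i$. Say that $i$ and $j$ *disagree* at $(y,t)$ if $\|s_t^i(y)-s_t^j(y)\|^2>\epsilon_1/T$. Put
$$H(i,j)=\int_{t_0}^T\!\!\int\min(p_t^i,p_t^j)\,\mathbb 1\{i,j\text{ disagree}\}\,dy\,dt .$$

**Step 1: distant instances disagree where both have mass.** Let $s$ equal $s^i$ where $p_t^i\ge p_t^j$, and $s^j$ elsewhere. Consider its squared error against the true score of $i$, weighted by $p_t^i$.

Where $s=s^i$, or where the instances do not disagree, this error is at most twice the squared error of $s^i$ plus $2\epsilon_1/T$. At all other points it is at most $B^2$, and $p_t^i$ is the smaller density. The integrated error is therefore at most $4\epsilon_1+B^2H(i,j)$. The same bound holds for $j$.

Following Anonymous (2027), we compare both laws with one reverse process, here the one driven by $s$. By (2.1), Pinsker's inequality and the triangle inequality,
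$$\mathrm{TV}(P_{t_0}^i,P_{t_0}^j)^2\le\frac{m_2}T+4\epsilon_1+B^2H(i,j). \tag{C.1}$$

**Step 2: the algorithm.** Keep a set $V$, initially $\mathcal C$. In each of $N$ rounds, draw $i$ uniformly from $V$, draw $x\sim P^i$, and draw $t$ uniformly from $[t_0,T]$. Call the teacher at $(x,t)$ and delete every member of $V$ that disagrees with the answer. Output the law $P^i$ used in a uniformly random round.

**Step 3: analysis.** The true instance $\star$ is never deleted. Condition on the past of a round. Let $\bar p_t$ be the average of $p_t^i$ over $V$, and let $r$ be the expected fraction of $V$ deleted in this round. The noised point has density $\bar p_t$, so
$$\mathbb E_i\int_{t_0}^T\!\!\int\bar p_t\,\mathbb 1\{i,\star\text{ disagree}\}\,dy\,dt\le Tr .$$
For any $K>0$,
$$\min(p_t^i,p_t^\star)\le K\bar p_t+p_t^\star\,\mathbb 1\{p_t^i>K\bar p_t\}.$$
At each point, Markov's inequality bounds the average of the last indicator over $i$ by $1/K$. Therefore
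$$\mathbb E_iH(i,\star)\le\inf_{K>0}\big(KTr+T/K\big)=2T\sqrt r .$$
The fraction deleted in a round is at most the decrease in $\log|V|$. So the values $\mathbb Er$ sum over the rounds to at most $\log|\mathcal C|$. Averaging (C.1) over the rounds and applying Jensen's inequality proves the theorem. □
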